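# Learning Proximal Graphical Event Models with Unknown Windows at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proximal graphical event model (PGEM), each event type fires at a rate determined by which of its parents were seen within edge-specific time windows. The existing guarantee for learning the graph is asymptotic, needs a faithfulness-type condition, and takes for granted that the true windows are found. We remove all three restrictions. With $M$ event types, at most $d$ parents each, and edges of strength at least $\Delta$, one trajectory of length $T=e^{\Theta(d)}\Delta^{-2}\ln(M/\delta)$ is necessary and sufficient to recover the graph with probability $1-\delta$. The same estimator learns all windows at the optimal rate $\ln(M/\delta)/(T\Delta^2)$. For fixed $d$ and $\Delta$, a second algorithm learns models without self-loops in $O(M^2\log M)$ time. With self-loops, or at the optimal horizon for weak edges, learning is as hard as sparse parity with noise.

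## 1 Introduction and Related Work

Many systems are observed as one long stream of time-stamped, labeled events, and a basic question is which labels directly affect which others. Graphical event models record the answer in a directed graph, with the conditional intensity of each label depending on the past of its parents [Didelez, 2008, Gunawardana and Meek, 2016]. In the *proximal* models of Bhattacharjya et al. [2018], every edge carries a window, and all that matters is whether the parent occurred inside it.

The appeal of PGEMs is that the windows are learned from data, but their theory does not cover this step. Theorem 9 of Bhattacharjya et al. [2018] states that forward-backward search is sound and complete in the large-sample limit, under a faithfulness-type condition called no detailed balance. Its proof supposes that the true windows are learned. Later work developed independence tests for PGEMs [Bhattacharjya et al., 2022] and examined the window heuristic empirically [Behrendt, 2020]. We know of no finite-horizon guarantee for the graph of a PGEM and no error bound for its windows.

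More is known for other point processes. Linkerhägner et al. [2026] show that a horizon of order $\log M$ is necessary and sufficient for sparse, weakly coupled, stationary linear Hawkes networks with a known exponential kernel. They leave the optimal dependence on edge strength open. De Santis et al. [2021] and Mossel and Sridhar [2026] detect edges from pairs of labels, for spiking neurons and Hawkes processes respectively. In these models the parents act through a weighted sum. A PGEM allows arbitrary interactions, which switch off at unknown lags.

This paper makes three contributions: 1) We replace the soundness and completeness theorem by a finite-horizon guarantee for the graph, windows and rates (Theorem 3). It needs no faithfulness, stationarity or weak coupling, and it has matching lower bounds (Theorem 7); 2) We give a pairwise test that runs in nearly quadratic time and tolerates unobserved labels (Theorem 5); 3) We show that self-loops and weak edges are both obstacles to fast learning (Theorem 8).

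Several ideas are borrowed. Likelihood analysis by local counting goes back to Le Cam [1973] and Birgé [1983], and to van de Geer [1995] for counting processes. The $1/T$ rate for locating a jump in a Poisson intensity is classical [Kutoyants, 1998]. Estimating a *squared* local effect to avoid cancellation is due to Gaitonde et al. [2024] for Glauber dynamics; we adapt it to unknown lags. Parity reductions are familiar for static graphical models [Klivans and Meka, 2017].

## 2 Notation and Model Formulation

### 2.1 Preliminaries

A dataset has $N$ events on $[0,T]$, with labels in a set $\mathcal L$ of size $M\ge2$. The history at time $0$ is empty, and $N_x$ is the counting measure of label $X$. The *age* $\alpha_z(t)$ is the time since the last occurrence of $Z$ strictly before $t$, or $\infty$ if there is none. We fix $\delta\in(0,1/4]$ and write $L=\ln(M/\delta)$. Running times count operations on real numbers.

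### 2.2 PGEM Formulation

A *local model* $\theta=(S,v,g)$ consists of a set $S\subseteq\mathcal L$, windows $(v_z)_{z\in S}$, and a rate table $g$ on $\{0,1\}^S$. Its intensity is
$$\lambda_\theta(t)=g\big((\mathbf 1\{\alpha_z(t)\le v_z\})_{z\in S}\big).$$
We call these indicators *bits*, and view $g$ as a function on $\{0,1\}^{\mathcal L}$ that ignores the bits outside $S$. Let $\Delta_z(g)$ be the largest absolute change in $g$ caused by flipping the bit of $Z$.

A PGEM gives each label $X$ a local model $(\mathbf U_x,(w_{zx})_z,f_x)$, with intensity $\lambda_x$. Cycles and self-loops are allowed. The *strength* of $Z\to X$ is $\Delta_{zx}=\Delta_z(f_x)$. An edge of strength zero has no effect on the law, so all edges are taken to have positive strength.

We choose the time unit so that rates are at most $1$. For $d\ge1$, $0<a<1$ and $0<w_0\le1\le W$, a local model is *admissible* if $|S|\le d$, its rates lie in $[a,1]$, and its windows lie in $[w_0,W]$. Let $\mathcal P_d$ be the class of PGEMs whose local models are admissible. Put
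$$q=\min\{1-e^{-w_0/2},\,e^{-W}\}.$$
The letter $C$ denotes constants that depend only on $a,w_0,W$.

## 3 Learning PGEMs

We first relate windows to intensities, then learn all parameters jointly, and finally speed up the search for parents. Proofs are in Section 6.

### 3.1 Learning Windows

The log likelihood of a local model for $X$ is
$$\ell(\theta)=\int_0^T\ln\lambda_\theta\,dN_x-\int_0^T\lambda_\theta\,dt=\sum_u\big(N(x;u)\ln g(u)-D(u)g(u)\big).$$
Here $D(u)$ is the time spent in bit pattern $u$, and $N(x;u)$ counts the $X$ events during that time.

Let $\nu$ be the law under which all ages are independent exponentials of mean $1$. Treating intensities as functions of the ages, define $\rho(\theta,\theta')^2=\mathbb E_\nu(\lambda_\theta-\lambda_{\theta'})^2$. This distance controls both rates and windows.

**Lemma 1.** *For admissible $\theta=(S,v,g)$ and $\theta'=(S',v',g')$, and every $Z\in S\cap S'$,*
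$$\|g-g'\|_\infty\le q^{-d}\rho(\theta,\theta'),\qquad \Delta_z(g)^2\,|v_z-v'_z|\le4Wq^{-2d}\rho(\theta,\theta')^2 .$$

The next lemma transfers information from $\nu$ to the actual process, whatever feedback it has.

**Lemma 2.** *Consider a PGEM in $\mathcal P_d$. Let $\phi$ be a $[0,1]$-valued function of the ages of a label set $V$ that treats all ages above $W$ alike. Write $\phi_t=\phi(\alpha(t))$ and $\mu=a^{|V|}\mathbb E_\nu\phi$, and let $\beta\in[0,1]$. If $t_1\ge W$ and $t_{i+1}-t_i\ge W$, then*
$$\mathbb E\exp\Big(-\beta\sum_{i=1}^n\phi_{t_i}\Big)\le e^{-\beta n\mu/2}.$$
*If $T\ge4W$, then $\mathbb E\exp(-\beta\int_0^T\phi_t\,dt)\le e^{-\beta T\mu/(4W)}$.*

Lemma 1 suggests resolving the window of a weak edge more coarsely than that of a strong edge. Algorithm 1 does this, which avoids an extra $\ln T$ term in the bounds.

### 3.2 Joint Parent Set Search

---
**Algorithm 1** Joint search for parents, windows and rates

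**Inputs:** Label $X$, dataset, $d,a,w_0,W,\delta$
**Outputs:** Parents of $X$, windows $\hat w_{zx}$, table $\hat f_x$

Set $\varepsilon=\sqrt{L/T}$ and $\tau=\sqrt K\varepsilon$, with $K$ from Theorem 3.

For each $S$ with $|S|\le d$, and each $v$ with entries in $(w_0+\varepsilon^2\mathbb Z)\cap[w_0,W]$:

1. *Fit.* For each $u$, choose $g(u)\in(a+\varepsilon\mathbb Z)\cap[a,1]$ to maximize $N(x;u)\ln g(u)-D(u)g(u)$.
2. *Coarsen.* Delete from $S$ each $Z$ with $\Delta_z(g)=0$. Round every other $v_z$ down to the grid $w_0+(\varepsilon/\Delta_z(g))^2\mathbb Z$. Keep $g$.
3. *Score* the coarsened model by $\ell$.

Let $\hat\theta=(\hat S,(\hat w_{zx})_z,\hat f_x)$ have the best score. Report $Z\to X$ if $\Delta_z(\hat f_x)>2\tau$.

---

The algorithm scores at most $(M+1)^d(1+WT)^d$ models per label, so it takes polynomial time for fixed $d$. Our main result is the following.

**Theorem 3.** *There is an explicit $K=K(d,a,w_0,W)\le C^d$ such that, for every PGEM in $\mathcal P_d$ and every $T\ge4WL$, with probability at least $1-\delta$ the following hold for all labels at once:*

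*(a) Every reported edge is a true edge, and every edge with $\Delta_{zx}>4\sqrt{KL/T}$ is reported.*

*(b) Every reported edge satisfies $|\hat w_{zx}-w_{zx}|\le KL/(T\Delta_{zx}^2)$.*

*(c) $\|\hat f_x-f_x\|_\infty\le\sqrt{KL/T}$.*

*In particular, if all strengths are at least $\Delta$ and $T>16K\Delta^{-2}\ln(M/\delta)$, the graph is recovered exactly.*

The algorithm is not told $\Delta$. In the large-sample limit it does not need the class bounds either.

**Corollary 4.** *There is an estimator, with the dataset as its only input, that has the following property. For every PGEM with positive rates and windows, almost surely, it returns the exact graph for all large integers $T$, with window errors $O((\ln T)^2/T)$.*

This is the conclusion of Theorem 9 of Bhattacharjya et al. [2018], for a different algorithm, without the assumptions on detailed balance and on the windows.

### 3.3 A Pairwise Search Algorithm

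When the window of a parent $Z$ expires, the rate of $X$ jumps. The sign of the jump can depend on other parents, so the jumps may average to zero. We therefore estimate their squares. One complication is that an occurrence of $X$ may change its own bit, so we only use times when that bit is already $1$.

For $Z\ne X$, call $Z\to X$ *$(k,\Delta)$-visible* if the bits of at most $k$ labels other than $Z,X$ can be fixed so that, with $X$'s bit equal to $1$, flipping $Z$ changes $f_x$ by at least $\Delta$ in absolute value, whatever the remaining bits are. Call the edge *masked* if flipping $Z$ has no effect whenever $X$'s bit is $1$.

If $X$ has no self-loop, every edge into $X$ is $(d,\Delta_{zx})$-visible. For additive tables and parity tables one can take $k=0$.

The algorithm has a parameter $R\in[\Delta,1]$. In general $R=1$. If the graph is acyclic, $R$ may be any value with $\max f_x-\min f_x\le R$ for all $X$.

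---
**Algorithm 2** Pairwise search for squared jumps

**Inputs:** Dataset, $d,a,w_0,W,k,\Delta,R$
**Outputs:** Edges between distinct labels

Set $\kappa=(aq)^{k+2}$, $\gamma=\kappa\Delta^2$, $h=\gamma/(10^4dR^2)$ and $n=\lfloor(T-W)/(6h)\rfloor$. For $0\le i<n$, let $s_i=W+6hi$, and split the block $(s_i,s_i+6h]$ into six cells of length $h$.

For each ordered pair $Z\ne X$:

1. Let $\xi_{i,r}$ indicate that $X$ occurs in cell $r$ of block $i$. Put $\Psi_i=(\xi_{i,5}-\xi_{i,2})(\xi_{i,6}-\xi_{i,1})$.
2. For each integer $j\ge0$ with $(j+1)h\le W$, compute
$$Q_j=\sum_i\mathbf 1\{jh<\alpha_z(s_i)\le(j+1)h,\ \alpha_x(s_i)\le w_0/2\}\,\Psi_i .$$
3. Report $Z\to X$ if $\max_jQ_j>nh^3\gamma/16$.

---

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for every PGEM in $\mathcal P_d$. If*
$$T\ge C_0\,d^2R^4\gamma^{-4}\ln\frac{Md}{\gamma\delta},$$
*then with probability at least $1-\delta$, Algorithm 2 reports every $(k,\Delta)$-visible edge and reports only unmasked true edges. It takes $O(MN+M^2+W/h)$ time.*

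Each decision reads only two labels, so the guarantee holds among the observed labels when others are hidden. For $k=0$ the horizon is polynomial in $d$. For acyclic graphs with strengths in $[\Delta,2\Delta]$, taking $k=d$ and $R=\min\{1,2d\Delta\}$ gives the horizon $C^d\Delta^{-4}\ln(M/(\Delta\delta))$.

**Corollary 6.** *Fix $d,\Delta,\delta$. Suppose all edges have strength at least $\Delta$, and all edges between distinct labels are $(d,\Delta)$-visible, as is automatic without self-loops. For a suitable $T=O(\log M)$, with probability at least $1-2\delta$, the exact graph and estimates satisfying Theorem 3(b) and (c) are obtained in $O(M^2\log M)$ time.*

## 4 Lower Bounds

### 4.1 Statistical Limits

**Theorem 7.** *Let $M\ge2d+1$, $0<\Delta\le1-a$ and $p=1-e^{-w_0}$. Consider the PGEMs in $\mathcal P_d$ whose edges all have strength $\Delta$. No estimator succeeds with probability at least $1-\delta$ on all of them at any of these tasks:*

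*(a) recovering the graph, or estimating all tables with error below $\Delta/2$, when $T\le L/(4p^d\Delta^2)$;*

*(b) estimating all windows with error below $\eta/2$, even given the graph and tables, when $0<\eta\le W-w_0$ and $T\le L/(4p^{d-1}\Delta^2\eta)$.*

For fixed $d$, all three bounds of Theorem 3 are therefore optimal up to constant factors. The exponential dependence on $d$ is also necessary.

### 4.2 Computational Limits

In *sparse parity with noise*, one must find an unknown set $S\subseteq\{1,\dots,m\}$ of size $s$ from independent samples $(u,y)$. Here $u$ is uniform on $\{0,1\}^m$, and the sign $y$ equals $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$ with probability $3/4$. The problem is conjectured to need time $m^{\Omega(s)}$; see Valiant [2015] and Gaitonde et al. [2024].

**Theorem 8.** *Let $a=1/4$, $w_0=W=1$ and $s\ge2$. Suppose a learner recovers the graph from horizon $T\ge1$, with probability at least $9/10$, on one of these classes:*

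*(a) the PGEMs in $\mathcal P_{s+2}$ with $m+2$ labels and strengths at least $1/4$;*

*(b) the acyclic PGEMs in $\mathcal P_s$ with $m+1$ labels and all strengths equal to $\Delta\le1/20$, where $T\le c_0\Delta^{-4}$ for a small absolute constant $c_0$.*

*Then one call to the learner, with $O(mT)$ expected extra time and at most $T$ samples, solves sparse parity with noise with probability at least $2/3$.*

*Moreover, class (a) contains a model with a nonempty graph in which, for every $T$, the law of every pair of labels has density at most $3/2$ relative to that of independent Poisson processes.*

Under the conjecture, part (a) rules out time $M^{o(d)}$ once masked edges are allowed. Part (b), with $\Delta=1/\ln M$, rules out that running time at the horizon of Theorem 3, even for acyclic graphs. It also shows that the exponent in the $\Delta^{-4}$ bound after Theorem 5 is the best possible for fast learners.

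The last assertion is unconditional, and shows why a different search was needed. The first step of forward-backward search examines one pair at a time. Suppose its score adds no parent on independent Poisson data, with probability tending to one. Then the same happens on this model, and the search returns the empty graph.

## 5 Conclusions

We have shown that: 1) the graph, windows and rates of a PGEM can be learned jointly at the minimax rates, with no faithfulness condition; 2) visible edges can be found from pairs of labels in nearly quadratic time; 3) masked edges and short horizons each make learning as hard as sparse parity with noise. The constants are not tuned for practical use. Two questions remain open: the base of the exponential in $d$, and the best exponent of $1/\Delta$ for fast learners on general models without self-loops. Under the parity conjecture, that exponent lies between $4$ and $8$.

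## References

- P. Behrendt. Learnability of timescale graphical event models. arXiv:2005.12186, 2020.
- D. Bhattacharjya, D. Subramanian, and T. Gao. Proximal graphical event models. *NeurIPS*, 2018.
- D. Bhattacharjya, K. Shanmugam, T. Gao, and D. Subramanian. Process independence testing in proximal graphical event models. *CLeaR*, 2022.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- P. Brémaud. *Point Processes and Queues*. Springer, 1981.
- P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.*, 1996.
- E. De Santis, A. Galves, G. Nappo, and M. Piccioni. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. arXiv:2106.07529, 2021.
- V. Didelez. Graphical models for marked point processes based on local independence. *JRSS B*, 2008.
- J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.
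- A. Gunawardana and C. Meek. Universal models of multivariate temporal point processes. *AISTATS*, 2016.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- Yu. Kutoyants. *Statistical Inference for Spatial Poisson Processes*. Springer, 1998.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- J. Linkerhägner, M. Bortolasi, L. Baldassari, M. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
- E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.
- S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 1995.

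## 6 Supplementary Material

### 6.1 Standard Tools

We construct the process by thinning [Brémaud and Massoulié, 1996]. Each label $Z$ has an independent unit-rate Poisson process $\Pi_z$, whose points carry independent uniform marks in $[0,1]$. A point at $t$ becomes a $Z$ event when its mark is at most $\lambda_z(t)$. Let $\mathcal F_t$ be the history of these marked processes.

We use three facts about intensities [Brémaud, 1981] and one Chernoff bound.

- **(F1)** For bounded predictable $\varphi$, $\mathbb E\exp\big(\int_0^T\varphi\,dN_x-\int_0^T(e^\varphi-1)\lambda_x\,dt\big)\le1$.
- **(F2)** Suppose laws $P,P'$ have intensities $\lambda_x,\lambda'_x$ with respect to the observed history, bounded above and away from zero. Then
$$\mathrm{KL}(P\|P')=\mathbb E_P\sum_X\int_0^T\Big(\lambda_x\ln\frac{\lambda_x}{\lambda'_x}-\lambda_x+\lambda'_x\Big)dt\le\mathbb E_P\sum_X\int_0^T\frac{(\lambda_x-\lambda_x')^2}{\lambda'_x}\,dt.$$
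- **(F3)** The intensity with respect to the observed history is the conditional expectation, given that history, of the intensity with respect to a larger filtration.
- **(F4)** A Poisson variable, or a sum of independent indicators, with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$.

### 6.2 Theorem Proofs

#### 6.2.1 Proof for Lemma 1

Call an age *young* if it is at most $w_0$ and *old* if it exceeds $W$. Each has $\nu$-probability at least $q$. Both models give bit $1$ to young ages and bit $0$ to old ages. Hence each pattern on $S\cup S'$ occurs under both models at once with probability at least $q^{2d}$. This proves the first bound.

For the second, fix bits of the other labels at which $\Delta_z(g)$ is attained. Require the ages in $(S\cup S')\setminus\{Z\}$ to be young or old accordingly, which has probability at least $q^{2d-1}$.

Let $I$ be the interval between $v_z$ and $v'_z$, on which the two models give $Z$ opposite bits. Let $I'$ be the young or the old ages, whichever yields the bit that $\theta'$ assigns on $I$. Moving $\alpha_z$ from $I$ to $I'$ leaves $\lambda_{\theta'}$ unchanged and changes $\lambda_\theta$ by $\Delta_z(g)$. So $|\lambda_\theta-\lambda_{\theta'}|\ge\Delta_z(g)/2$ on one of the two sets. Each has probability at least $q|v_z-v_z'|/W$, and the bound follows. $\square$

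#### 6.2.2 Proof for Lemma 2

Fix $t\ge W$. For $Z\in V$, let $b_z$ be the time since the last point of $\Pi_z$ in $(t-W,t)$, or $\infty$ if there is none. The vector $b$ is independent of $\mathcal F_{t-W}$, and $\mathbb E\phi(b)=\mathbb E_\nu\phi$.

Given $b$ and $\mathcal F_{t-W}$, all these last points have marks at most $a$ with probability at least $a^{|V|}$. They are then all accepted, so $\phi_t=\phi(b)$. Thus $\mathbb E[\phi_t\mid\mathcal F_{t-W}]\ge\mu$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E[e^{-\beta\phi_t}\mid\mathcal F_{t-W}]\le e^{-\beta\mu/2}$. Iterating gives the first claim.

For the second, let $n=\lfloor T/W\rfloor-1\ge T/(2W)$. As $W\ge1$,
$$\int_0^T\phi_t\,dt\ge\frac1W\int_0^W\sum_{i=1}^n\phi_{t+iW}\,dt.$$
Apply Jensen's inequality and the first claim. $\square$

#### 6.2.3 Proof for Theorem 3

Fix $X$, with true local model $\theta^*=(\mathbf U,w,f)$. Write
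$$\Lambda(\theta)=\ell(\theta)-\ell(\theta^*),\qquad H(\theta)=\int_0^T(\lambda_\theta-\lambda_x)^2dt,\qquad\rho(\theta)=\rho(\theta,\theta^*).$$
Put $A=4Wq^{-2d}$, $c=a^{2d}/(64W)$ and $r=2^d+d$. Recall that $T\varepsilon^2=L>1$.

**Step 1: two tail bounds.** For a fixed admissible $\theta$ and $y\ge0$,
$$\mathbb P\big(\Lambda(\theta)\ge-y\big)\le e^{y/4-cT\rho(\theta)^2},\tag{1}$$
$$\mathbb P\big(\Lambda(\theta)<-H(\theta)/a-y\big)\le e^{-y}.\tag{2}$$

For (1), use (F1) with $\varphi=\frac12\ln(\lambda_\theta/\lambda_x)$. The exponent equals $\Lambda/2+\frac12\int(\sqrt{\lambda_\theta}-\sqrt{\lambda_x})^2dt$, which is at least $\Lambda/2+H/8$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb Ee^{\Lambda/4}\le\big(\mathbb Ee^{\Lambda/2+H/8}\big)^{1/2}\big(\mathbb Ee^{-H/8}\big)^{1/2}\le e^{-cT\rho(\theta)^2}.$$

For (2), use (F1) with $\varphi=\ln(\lambda_x/\lambda_\theta)$. The exponent equals $-\Lambda-\int(\lambda_x-\lambda_\theta)^2/\lambda_\theta\,dt$, which is at least $-\Lambda-H/a$. Markov's inequality gives both bounds.

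**Step 2: counting.** A *grid table* has entries in $(a+\varepsilon\mathbb Z)\cap[a,1]$. Let $v^\circ$ be $w$ rounded down to $w_0+\varepsilon^2\mathbb Z$. For a grid table $g$ on $\mathbf U$, let $\theta_g=(\mathbf U,v^\circ,g)$, and let $\theta_g'$ be its coarsening.

Let $\mathcal N$ consist of all $\theta_g$ and the coarsenings of all admissible models with grid tables. This finite set is deterministic and contains every model that is scored. We claim that for $j\ge1$,
$$\#\{\theta\in\mathcal N:\rho(\theta)^2\le j\varepsilon^2\}\le2e^{dL}(3Aj)^r.\tag{3}$$

Consider a coarsened model $(S,v,g)$ in this ball, and apply Lemma 1.

- There are at most $(M+1)^d\le e^{dL}$ choices of $S$.
- Since $\|g-f\|_\infty\le q^{-d}\sqrt j\,\varepsilon$, each entry of $g$ has at most $3Aj$ possible values.
- For $Z\in S\cap\mathbf U$, we have $|v_z-w_z|\le Aj(\varepsilon/\Delta_z(g))^2$. Given $g$, this leaves at most $1+2Aj$ grid values.
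- For $Z\in S\setminus\mathbf U$, we have $\Delta_z(g)\le2\|g-f\|_\infty$. The grid for $v_z$ then has spacing at least $q^{2d}/(4j)$, so it has at most $1+Aj$ points in $[w_0,W]$.

This gives at most $e^{dL}(3Aj)^r$ coarsened models. The second item also shows that the ball contains at most $(3Aj)^r$ models $\theta_g$. This proves (3).

**Step 3: high likelihood implies small distance.** For $B\ge1$, define
$$J(B)=\big\lceil c^{-2}(5+d+B+r+r\ln 6A)^2\big\rceil .$$
We claim that, with probability at least $1-e^{-2L}$,
$$\text{every }\theta\in\mathcal N\text{ with }\Lambda(\theta)\ge-BL\text{ has }\rho(\theta)^2\le J(B)\varepsilon^2.\tag{4}$$

Let $j\ge J(B)$ be an integer. By (1) and (3), the shell $j\varepsilon^2<\rho^2\le(j+1)\varepsilon^2$ contains a violation with probability at most
$$\exp\big(L\,[\,1+d+B+r\ln 6A+r\ln j-cj\,]\big).$$
Since $\sqrt j\ge\max\{1,\ln j\}$, the choice of $J(B)$ gives $cj\ge3+d+B+r\ln6A+(r+2)\ln j$. The probability is therefore at most $e^{-2L}j^{-2}$. Summing over $j\ge J(B)\ge2$ proves (4).

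**Step 4: some scored model has high likelihood.** By (F4), every label occurs at most $3T$ times, except with probability $Me^{-T}\le Me^{-2L}$. Work on this event.

Let $\theta$ be $\theta_g$ or $\theta'_g$, with windows $v$. If $\Delta_z(g)>0$, then $0\le w_z-v_z\le2(\varepsilon/\Delta_z(g))^2$, because $\Delta_z(g)\le1$. Changing one bit at a time gives
$$|\lambda_\theta(t)-\lambda_x(t)|\le\|g-f\|_\infty+\sum_{Z:\,\Delta_z(g)>0}\Delta_z(g)\,\mathbf 1\{v_z<\alpha_z(t)\le w_z\}.$$
Each indicator equals $1$ for a total time of at most $3T(w_z-v_z)$. By Cauchy–Schwarz,
$$H(\theta)\le(d+1)\big(T\|g-f\|_\infty^2+6dL\big).\tag{5}$$

Each of the next four statements discards an event of probability at most $e^{-2L}$.

1. Let $g^\circ$ be $f$ rounded down to a grid table. By (2) and (5), $\Lambda(\theta_{g^\circ})\ge-B_1L$, where $B_1=2+14d^2/a$.
2. The table $\tilde g$ fitted at $(\mathbf U,v^\circ)$ maximizes $\ell(\theta_g)$. By (4), $\rho(\theta_{\tilde g})^2\le J_1\varepsilon^2$, where $J_1=J(B_1)$.
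3. The grid tables with $\rho(\theta_g)^2\le J_1\varepsilon^2$ form a deterministic set of size at most $(3AJ_1)^r$. Each satisfies $T\|g-f\|_\infty^2\le AJ_1L$. Apply (2) to all their coarsenings $\theta'_g$, with $y=2L+r\ln(3AJ_1)$. Together with (5), this gives $\Lambda(\theta'_{\tilde g})\ge-B_2L$, where
$$B_2=2+r\ln(3AJ_1)+(d+1)(AJ_1+6d)/a.$$
4. The algorithm scores $\theta'_{\tilde g}$, so $\Lambda(\hat\theta)\ge-B_2L$. By (4), $\rho(\hat\theta)^2\le J(B_2)\varepsilon^2$.

Over all labels, the total failure probability is at most $5Me^{-2L}=5\delta^2/M\le\delta$.

**Step 5: conclusion.** Set $K=AJ(B_2)$. The formulas above show that $4W\le K\le C^d$.

Lemma 1 gives $\|\hat f_x-f\|_\infty\le\tau$, which is (c). Hence $|\Delta_z(\hat f_x)-\Delta_{zx}|\le2\tau$ for all $Z$, which gives (a). A reported parent lies in $\hat S\cap\mathbf U$. Lemma 1, with $\theta^*$ as its first model, then gives $\Delta_{zx}^2|\hat w_{zx}-w_{zx}|\le K\varepsilon^2$, which is (b). $\square$

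#### 6.2.4 Proof for Corollary 4

For an integer $k\ge2$, consider the PGEMs with rates and windows in $[1/k,k]$. Multiplying all times by $k$ places them in $\mathcal P_M$ with $a=k^{-2}$, $w_0=1$, $W=k^2$ and horizon $kT$. Let $K_k\ge4k^2$ be the corresponding constant.

Run Algorithm 1 with $\delta=T^{-2}$ and the largest $k$ such that $K_k\le\ln T$. Return the empty graph if there is no such $k$. Since $k\to\infty$, Theorem 3 applies to any fixed PGEM for all large $T$. By Borel–Cantelli, almost surely its conclusions hold for all large integers $T$.

In the original units, the detection threshold is $4\sqrt{kK_kL/T}\to0$. The window error is at most $K_kL/(T\Delta_{zx}^2)=O((\ln T)^2/T)$. $\square$

#### 6.2.5 Proof for Theorem 5

Fix $Z\ne X$ and $j$, and let $I_i$ be the indicator in $Q_j$. The parameters satisfy $6h\le w_0/2$ and $\gamma\le\kappa\le1/W$. Put $\sigma=nh^3\gamma$ and $y=10^{-5}\gamma\sigma$.

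**Step 1: one block.** We have $|\Psi_i|\le1$. For $\Psi_i\ne0$, the process $\Pi_x$ must have a point in cell 2 or 5 and another in cell 1 or 6. Hence $\mathbb E[\Psi_i^2\mid\mathcal F_{s_i}]\le4h^2$.

Define a frozen rate $\bar\lambda(t)$ on block $i$ by setting $X$'s bit to $1$ and giving each other parent $Y$ the bit $\mathbf 1\{\alpha_y(s_i)+t-s_i\le w_{yx}\}$. This rate is $\mathcal F_{s_i}$-measurable. If $I_i=1$, then $\lambda_x=\bar\lambda$ on the block, unless some $\Pi_y$ with $Y\in\mathbf U_x\setminus\{X\}$ has a point there. That exception has probability at most $6dh$ and is independent of $\Pi_x$ and $\mathcal F_{s_i}$.

Thinning $\Pi_x$ with $\bar\lambda$ would give the statistic the conditional mean
$$m_i=(p_5-p_2)(p_6-p_1),\qquad p_r=1-\exp\Big(-\int_{\text{cell }r}\bar\lambda\,dt\Big).$$
On $\{I_i=1\}$,
$$|m_i|\le R^2h^2,\qquad\big|\mathbb E[\Psi_i\mid\mathcal F_{s_i}]-m_i\big|\le48dR^2h^3.\tag{6}$$

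The first bound holds because the $p_r$ differ by at most $Rh$. For $R=1$, the second holds because the two statistics can differ only if the exception occurs and $\Pi_x$ has the two required points. This contributes at most $2\cdot6dh\cdot4h^2$.

In an acyclic graph, $\lambda_x$ is determined by the processes other than $\Pi_x$. Conditioning also on them, the mean of $\Psi_i$ has the same product form. It is at most $R^2h^2$ in absolute value, and equals $m_i$ outside the exception. So the error is at most $12dR^2h^3$.

**Step 2: other expiring windows.** Let $O_i$ indicate that both of the following hold:

- $\Pi_z$ has a point in $[s_i-(j+1)h,\,s_i-jh)$;
- for some $Y\in\mathbf U_x\setminus\{Z,X\}$, $\Pi_y$ has a point in $[s_i-w_{yx},\,s_i+6h-w_{yx})$.

If $I_i=1$ and $O_i=0$, all frozen bits other than $Z$'s are constant on the block.

For each process, these intervals are disjoint across $i$. So the $O_i$ are independent, with means at most $6dh^2$. Likewise, the $I_i$ are bounded by independent indicators with means at most $h$. By (F4), except with probability $2e^{-y}$,
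$$\sum_iI_i\le3nh,\qquad\sum_iO_i\le18ndh^2.\tag{7}$$

**Step 3: concentration.** Let $\bar Q=\sum_iI_i\mathbb E[\Psi_i\mid\mathcal F_{s_i}]$. For $|\beta|\le1$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ and successive conditioning give
$$\mathbb E\exp\Big(\beta(Q_j-\bar Q)-4\beta^2h^2\sum_iI_i\Big)\le1.$$
Take $\beta=\pm\gamma/1000$. On (7), except with probability $2e^{-y}$,
$$|Q_j-\bar Q|\le12|\beta|nh^3+y/|\beta|=0.022\,\sigma.$$
Since $ndR^2h^4=10^{-4}\sigma$, (6) and (7) now give
$$\Big|Q_j-\sum_iI_im_i\Big|+2R^2h^2\sum_iO_i\le0.022\,\sigma+180\,ndR^2h^4=0.04\,\sigma.\tag{8}$$

**Step 4: soundness.** Suppose $Z$ is not a parent, or its edge is masked. Then $\bar\lambda$ is constant, and $m_i=0$, whenever $I_i=1$ and $O_i=0$. By (6) and (8), $Q_j\le0.04\sigma<\sigma/16$.

**Step 5: completeness.** Suppose $Z\to X$ is $(k,\Delta)$-visible, and take $j=\lfloor w_{zx}/h\rfloor-3$. If $I_i=1$, then $w_{zx}-\alpha_z(s_i)\in[2h,4h)$. So $Z$'s frozen bit is $1$ on cells 1 and 2, and $0$ on cells 5 and 6.

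Let $G_i$ indicate that $I_i=1$ and that each label fixed in the definition of visibility has a suitable age at $s_i$: at most $w_0/2$ for bit $1$, and above $W$ for bit $0$. If $G_i=1$ and $O_i=0$, then $m_i=(e^{-h\lambda'}-e^{-h\lambda''})^2$ for two rates with $|\lambda'-\lambda''|\ge\Delta$. Thus $m_i\ge h^2\Delta^2/2$. If only $I_i=1$ and $O_i=0$, then $m_i$ is still a square. Using (6) and $\Delta\le R$ when $O_i=1$, in all cases
$$I_im_i\ge\tfrac12h^2\Delta^2G_i-2R^2h^2O_i.\tag{9}$$

Lemma 2 applies to $G_i$, with $\mu\ge a^{k+2}\cdot he^{-W}q^{k+1}\ge\kappa h$. Split the indices into $b=\lceil W/(6h)\rceil\le W/(3h)$ residue classes, so that times within a class are at least $W$ apart. Hölder's inequality gives $\mathbb E\exp(-\sum_iG_i/b)\le e^{-n\kappa h/(2b)}$. Hence
$$\mathbb P\Big(\sum_iG_i\le n\kappa h/4\Big)\le e^{-3n\kappa h^2/(4W)}\le e^{-y}.$$
Outside this event, (8) and (9) give $Q_j\ge\sigma/8-0.04\sigma>\sigma/16$.

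**Step 6: probability and running time.** Over all $(Z,X,j)$, the failure probability is at most $5M^2(W/h)e^{-y}$. For large $C_0$ the hypothesis gives $T\ge4W$, so $n\ge T/(12h)$ and
$$y\ge\frac{T\gamma^4}{12\cdot10^{13}\,d^2R^4}.$$
Since $W/h\le10^4d/\gamma^2$, the failure probability is at most $\delta$ when $C_0$ is large enough.

At most $N_x[0,T]$ blocks have $\Psi_i\ne0$, and each contributes to at most one $j$ for a given $Z$. Merging these blocks with the list of $Z$ events takes $O(N_x[0,T]+N_z[0,T]+1)$ time. Use one array of length at most $W/h$ for all pairs, and reset only the entries that were touched. Summing over pairs gives the stated time. $\square$

#### 6.2.6 Proof for Corollary 6

Take $T=O(\log M)$ large enough for exact recovery in Theorem 3, and for Theorem 5 with $k=d$ and $R=1$. Run Algorithm 2. Then run Algorithm 1, allowing in $S$ only $X$ and its reported parents.

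When Algorithm 2 succeeds, at most $2^{d+1}$ sets remain, and $\mathbf U_x$ is one of them. The proof of Theorem 3 uses only that $(\mathbf U_x,v^\circ)$ is visited and that all scored models lie in $\mathcal N$. Its conclusions therefore still hold. On the same event $N\le3MT$, so the two stages take $O(M^2T)$ and $MT^{O(d)}$ time. $\square$

#### 6.2.7 Proof for Theorem 7

Let $d$ source labels be independent unit-rate Poisson processes. The other $m=M-d\ge\max\{2,M/2\}$ labels have rate $1$ unless they are *active*. An active label has all sources as parents, with windows $w_0$. Its rate is $1-\Delta$ when all their bits are $1$, and $1$ otherwise.

- For (a), no label is active under $P_0$, and only label $i$ is active under $P_i$.
- For (b), all $m$ labels are active under $P_0$, and $P_i$ lengthens one window of label $i$ by $\eta$.

At any given time, the intensities of $P_i$ and $P_0$ differ with probability at most $p^d$ in (a), and at most $\eta p^{d-1}$ in (b). When they differ, they equal $1-\Delta$ and $1$ respectively. By (F2), $\mathrm{KL}(P_i\|P_0)\le L/4$.

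A successful estimator yields disjoint events $E_0,\dots,E_m$ with $P_i(E_i)\ge1-\delta$. Some $i\ge1$ then has $P_0(E_i)\le\delta/m$. By data processing, $m/\delta\ge8$ and $M\le2m$,
$$\mathrm{KL}(P_i\|P_0)\ge(1-\delta)\ln\frac m\delta-\ln2\ge\frac5{12}\ln\frac m\delta\ge\frac5{16}L.$$
This is a contradiction. $\square$

#### 6.2.8 Proof for Theorem 8

**A common construction.** Let $Y_1,\dots,Y_m$ be independent Poisson processes of rate $\ln2$. Their bit vector $u(t)$, with windows $1$, is uniform for $t\ge1$. Let $\Gamma$ be another independent Poisson process. Call $t\in\Gamma$ *fresh* if $\Gamma$ has no point in $[t-1,t)$. In the *ideal* construction, each fresh point independently receives a sign that equals $\chi_S(u(t))$ with probability $3/4$.

The intervals $[t-1,t)$ of fresh points are disjoint, so this construction can be simulated from parity samples:

1. Draw $\Gamma$.
2. For each fresh $t\ge1$, take a new sample $(u,y)$ and give $t$ the sign $y$. Draw each $Y_i$ on $[t-1,t)$, conditioned to be nonempty if $u_i=1$ and empty otherwise.
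3. Draw the $Y_i$ unconditionally elsewhere.
4. At most one fresh point precedes time $1$. Give it a fair sign.

This uses at most $T$ samples and $O(mT)$ expected time. Only step 4 departs from the ideal law, so the simulated law has density at most $2$ relative to it.

**(a)** Give $\Gamma$ rate $1$, and give its non-fresh points fair signs. Let $X_+$ and $X_-$ be the points of each sign. The ideal law is the PGEM in which $X_\pm$ has parents $\{Y_i:i\in S\}\cup\{X_+,X_-\}$ and rate
$$\begin{cases}1/2\pm\chi_S(u)/4,&\text{if the bits of }X_+\text{ and }X_-\text{ are both }0,\\ 1/2,&\text{otherwise.}\end{cases}$$
Its strengths are $1/2$ and $1/4$, and its graph reveals $S$. The learner fails on the simulated data with probability at most $1/5$.

For the last assertion of the theorem, pairs of $Y$ labels are independent Poisson processes. Any other pair omits some $Y_i$ with $i\in S$, since $s\ge2$. Given $\Gamma$ and the other $Y$ labels, the bits of $Y_i$ at fresh times are independent, and they are fair after time $1$. So all signs are independent and fair, except for at most one whose probabilities lie in $[1/4,3/4]$. With all signs fair, the retained labels would be independent Poisson processes. This gives the density bound $3/2$.

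**(b)** Give $\Gamma$ rate $2\Delta$. Let $X$ consist of the fresh points with sign $+$, together with an independent Poisson process of rate $b=1/2-\Delta$. Write $\chi_t=\chi_S(u(t))$. We compare the ideal law with the acyclic PGEM in which $X$ has rate
$$\lambda(t)=\tfrac12(1+\Delta\chi_t)=b+\Delta(1+\chi_t/2).$$
All its edges have strength $\Delta$, and its graph reveals $S$.

Let $B_t$ be the event that $\Gamma$ meets $[t-1,t)$, and let $\pi_t$ be its probability given the observed history before $t$. By (F3), the observed intensity of $X$ under the ideal law is $\lambda(t)-\Delta(1+\chi_t/2)\pi_t$. By (F2), the divergence of the ideal law from the PGEM is at most $9\Delta^2\int_0^T\mathbb E\pi_t^2\,dt$.

By Jensen's inequality, $\mathbb E\pi_t^2$ can only grow if we also condition on all $Y$ paths and on the whole construction before $t-1$. Do so, and take densities for the pattern of $X$ on $[t-1,t)\cap[0,T]$ relative to a Poisson process of rate $b$. At a pattern with $n$ points, the event $B_t^c$ contributes density at least $e^{-2\Delta}$. The event $B_t$ contributes at most
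$$2\Delta+\sum_{j=1}^n\binom nj\Big(\frac{2\Delta}b\Big)^j\le5\Delta\,2^n.$$
The first term covers the case where $\Gamma$ supplies none of the points. The $j$th term covers the case where it supplies exactly $j$, since the $j$-point factorial moment density of $\Gamma$ is $(2\Delta)^j$.

The conditional probability of $B_t$ is thus at most $6\Delta2^n$. The count $n$ is dominated by a Poisson variable of mean $1$, so $\mathbb E\pi_t^2\le36e^3\Delta^2$. The divergence is therefore at most $324e^3T\Delta^4$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/20$. The learner then fails on the simulated data with probability at most $2(1/10+1/20)<1/3$. $\square$
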